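# A STRONG SZEGŐ THEOREM FOR LONG MEMORY PROCESSES AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

We consider stationary time series whose spectral singularities are described by a finite complex measure on the unit circle, subject only to the condition that its atoms have real part less than $1/2$. We prove an exact sum rule for their partial autocorrelations. It yields a necessary and sufficient condition for a process to be purely nondeterministic with a log spectral density that differs from the logarithmic potential of the measure by a function in $H^{1/2}$. Under this condition, we find the rate of convergence of the finite predictor coefficients and extend the Fisher–Hartwig formula for the covariance determinant.

**1. Introduction.** By a *stationary process* we mean a centered, weakly stationary sequence $\{X_k : k\in\mathbf Z\}$, real or complex, whose spectral measure has infinite support. We regard the spectral measure $\mu$ as a measure on the unit circle $\mathbf T$, so that $\gamma(k):=E[X_k\overline{X_0}]=\int z^{-k}\,d\mu$. Let $\sum_{j=1}^n\phi_{n,j}X_{-j}$ be the best linear predictor of $X_0$ from $X_{-n},\dots,X_{-1}$, and let $\sigma_n^2$ be its mean square error. The numbers $\alpha_n:=\phi_{n,n}$ form the *partial autocorrelation function* (PACF).

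Let $w$ be the density of the absolutely continuous part of $\mu$ with respect to normalized Lebesgue measure $m$. The process is *purely nondeterministic* (PND) exactly when $d\mu=w\,dm$ and $\log w$ is integrable. Whenever $\log w$ is integrable, we put
$$L_n:=\int z^{-n}\log w\,dm,\qquad \phi_j:=\lim_{n\to\infty}\phi_{n,j},\qquad \sigma^2:=\lim_{n\to\infty}\sigma_n^2 .$$

The strong Szegő theorem, in the sharp form due to Ibragimov [12] and Golinskii and Ibragimov [10], states that

$$\sum_{n=1}^\infty n|L_n|^2=-\sum_{n=1}^\infty n\log(1-|\alpha_n|^2),\tag{1.1}$$

where the left-hand side is read as $\infty$ if the process is not PND. For long memory models it carries no information. The fractional ARIMA$(0,d,0)$ process has $L_n=d/n$ and $\alpha_n=d/(n-d)$ (Hosking [11]), so both sides diverge.

In the long memory case, much is known about the passage from a model to its finite predictors. Inoue [13, 14] obtained $\alpha_n\sim d/n$ from assumptions on the MA and AR coefficients; see also [2]. Assuming that both sequences of coefficients are regularly varying, with memory parameter $0<d<1/2$, Inoue and Kasahara [15] proved

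$$\lim_{n\to\infty}n(\phi_{n,j}-\phi_j)=d^2\sum_{u=j}^\infty\phi_u .\tag{1.2}$$

Chigansky and Kleptsyna [6] treated ARMA processes driven by fractional Gaussian noise. For densities with finitely many power singularities and jumps and a smooth remaining factor, the covariance determinants were found by Widom [21] and Basor [1], and the PACF is described in [7, 18]. Bradinoff and Duits [4] study Toeplitz determinants for wider classes of symbols with slow Fourier decay. The converse passage, from the PACF to the spectrum, is part of the dictionary asked for in [14]. Under logarithmic divergence of (1.1), there are results on the type of the spectral measure (see [19]), but we know of no counterpart of (1.1) itself.

In this paper we give one. Let $\nu$ be a finite complex Borel measure on $\mathbf T$, and put $\hat\nu(n):=\int\bar\zeta^{\,n}\,d\nu(\zeta)$ and $d_\zeta:=\nu(\{\zeta\})$. Our only assumption on $\nu$ is

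(A) $\operatorname{Re}d_\zeta<1/2$ for every $\zeta\in\mathbf T$.

The spectral condition that we consider is

$$\{X_k\}\text{ is PND}\quad\text{and}\quad\sum_{n=1}^\infty n\Big|L_n-\frac{\hat\nu(n)}n\Big|^2<\infty .\tag{1.3}$$

It says that the spectral density has the form
$$\log w(z)=V(z)-2\int\log|z-\zeta|\,d\operatorname{Re}\nu(\zeta)+2\int\arg(1-\bar\zeta z)\,d\operatorname{Im}\nu(\zeta)$$
with $V\in H^{1/2}$, that is, $\sum|n||\hat V(n)|^2<\infty$. Up to a constant, the last term can be any real function of bounded variation. Thus (1.3) allows ordinary and seasonal long memory, zeros of any order, jumps, infinitely many singularities, and singularities spread over Cantor sets.

Define Blaschke products $b_n$ from the PACF by

$$b_1(z):=z,\qquad b_{n+1}(z):=z\,\frac{b_n(z)-\bar\alpha_n}{1-\alpha_nb_n(z)} .\tag{1.4}$$

Our main result (Theorem 2.6) is a sum rule which shows that, under (A), condition (1.3) is *equivalent* to

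$$\sum_{n=1}^\infty n\Big|\alpha_n-\frac1n\int\overline{b_n}\,d\nu\Big|^2<\infty .\tag{1.5}$$

The bound $1/2$ in (A) is sharp. For a real process and a real point mass $d<1/2$ at $1$, the sum rule reads

$$\sum_{n=1}^\infty n\Big(L_n-\frac dn\Big)^2=\sum_{n=1}^\infty\Big\{n\log\frac{1+\alpha_n^0}{1+\alpha_n}+(n-2d)\log\frac{1-\alpha_n^0}{1-\alpha_n}\Big\},\qquad\alpha_n^0:=\frac d{n-d},\tag{1.6}$$

with the same convention as in (1.1). All the terms are nonnegative, and $d=0$ gives (1.1).

The proof is variational. We minimize a renormalized energy over predictor polynomials and exploit its simple behavior under multiplication by a fixed polynomial. The use of lower semicontinuity follows Killip and Simon [16], and Lemma 2.1(i) is the almost orthogonality of Prüfer phases used in [17]. The variables $\alpha_nb_n(1)$ are essentially the deformed Verblunsky coefficients of [3]. Their laws in the circular Jacobi ensemble, together with [5] and the large deviation approach of [9], suggest (1.6), but we use no random matrix theory.

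The first application concerns finite prediction. Under (A) and (1.3), we show that

$$\lim_{n\to\infty}n(\phi_{n,j}-\phi_j)=\sum_{\zeta}|d_\zeta|^2\,\bar\zeta^{\,j}\Big(1-\sum_{u=1}^{j-1}\phi_u\zeta^u\Big),\tag{1.7}$$

and that $D_n:=\det(\gamma(j-k))_{j,k=1}^n$ satisfies

$$\log D_n=n\log\sigma^2+\sum_{k=1}^nk|L_k|^2+\sum_\zeta\Big\{\log\frac{|G(1-d_\zeta)|^2}{G(1-2\operatorname{Re}d_\zeta)}-\gamma_E|d_\zeta|^2\Big\}+o(1).\tag{1.8}$$

Here $G$ is the Barnes function and $\gamma_E$ is Euler's constant. The results of [1, 21] are used only to evaluate the constant in (1.8). Note that (1.5) is a mean square statement rather than a pointwise one, and that (1.3) does not cover every slowly varying factor allowed in [15].

The second application is an inverse theorem for seasonal long memory. Among PND processes, it identifies those whose PACF is, up to an error as in (1.5), a finite sum of slowly modulated waves of sizes $r_j/n$ with $r_j\ne1/2$.

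Section 2 contains the proof of the sum rule. Section 3 treats finite predictors and determinants, and Section 4 the inverse theorem.

**2. The sum rule.** Let $\mathbf D$ be the open unit disk, and put
$$\Phi_n(z):=1-\sum_{j=1}^n\phi_{n,j}z^j,\qquad\lambda_n:=-\log(1-|\alpha_n|^2).$$
Let $\mathcal P_n$ be the set of polynomials $p$ of degree at most $n$ with $p(0)=1$ and no zeros in $\overline{\mathbf D}$. We always take $\log p(0)=0$. For power series $f=\sum_{k\ge1}f_kz^k$ and $\tilde f=\sum_{k\ge1}\tilde f_kz^k$, we write $\langle f,\tilde f\rangle:=\sum kf_k\overline{\tilde f_k}$ and $\|f\|^2:=\langle f,f\rangle$.

We use the following standard facts (see Chapters 1, 2 and 6 in [20]).

(F1) $\Phi_n=\Phi_{n-1}(1-\alpha_nb_n)$ and $\sigma_n^2=\sigma_{n-1}^2(1-|\alpha_n|^2)$. On $\mathbf T$, we have $b_n=z^n\overline{\Phi_{n-1}}/\Phi_{n-1}$.

(F2) The map $\mu\mapsto\{\alpha_n\}$ is a homeomorphism from the probability measures of infinite support, with the weak topology, onto $\mathbf D^{\mathbf N}$.

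(F3) The map $(\alpha_1,\dots,\alpha_n)\mapsto\Phi_n$ is a homeomorphism of $\mathbf D^n$ onto $\mathcal P_n$. The measure $\sigma_n^2|\Phi_n|^{-2}dm$ has PACF $(\alpha_1,\dots,\alpha_n,0,0,\dots)$ and tends weakly to $\mu$.

(F4) $\sum|\alpha_n|^2<\infty$ if and only if $\log w$ is integrable. In this case $\log\Phi_n\to-L$ locally uniformly in $\mathbf D$, where $L(z):=\sum_{k\ge1}L_kz^k$, and $w=\sigma^2|e^L|^2$ a.e. with $\sigma^2>0$.

(F5) $\|\log\Phi_n\|^2=\sum_{k=1}^nk\lambda_k$. This is (1.1) for an autoregression.

We also use the Lebedev–Milin inequality $\int|e^f|^2dm\le\exp\|f\|^2$ (Section 5.1 in [8]). It shows that $e^f$ stays bounded in every $L^p(m)$, $p<\infty$, while $\|f\|$ stays bounded.

We record three elementary bounds. The power series of the logarithm gives

$$|\log(1-\alpha_kb_k)+\alpha_kb_k|\le\lambda_k\quad\text{on }\overline{\mathbf D}.\tag{2.1}$$

On $\mathbf T$, (1.4) gives

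$$b_{k+1}=zb_k\exp\{-2i\arg(1-\alpha_kb_k)\},\qquad|b_{k+1}-zb_k|\le\pi|\alpha_k|.\tag{2.2}$$

For $|z|\le r<1$, we have $|b_{k+1}|\le r(|b_k|+|\alpha_k|)$, and so $|b_k|\le r^{k-j}+\sum_{i=j}^{k-1}r^{k-i}|\alpha_i|$ for $k\ge j$. By the Cauchy–Schwarz inequality,

$$\sum_{k\ge j}|\alpha_kb_k(z)|\le\Big(\frac{\tau_j}{1-r}\Big)^{1/2}+\frac{\tau_j}{1-r},\qquad\tau_j:=\sum_{k\ge j}|\alpha_k|^2 .\tag{2.3}$$

2.1. *Estimates for the phases.* We assume (A) in the rest of Section 2. There exist $\varepsilon\in(0,1/6]$, $r_0>0$ and a finite set $Z\subset\mathbf T$, whose points are more than $2r_0$ apart, such that $\nu':=\nu-\sum_{\zeta\in Z}d_\zeta\delta_\zeta$ satisfies

$$\operatorname{Re}d_\zeta\le\tfrac12-3\varepsilon\quad(\zeta\in Z),\qquad|\nu'|\{y:|y-x|\le r_0\}\le\varepsilon\quad(x\in\mathbf T).\tag{2.4}$$

Indeed, we choose $\varepsilon$ first, let $Z$ consist of the atoms with $|d_\zeta|\ge\varepsilon/4$, and take $r_0$ small. For later use, we choose $r_0$ so that the last bound in (2.4) holds even with $\varepsilon/2$. In Sections 2.1 and 2.2, the constants $C$ depend only on $\varepsilon$, $r_0$ and an upper bound for $|\nu|(\mathbf T)$. In particular, they do not depend on the process.

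We put
$$t_k:=\int\overline{b_k}\,d\nu,\qquad e_k:=\alpha_k-\frac{t_k}k,\qquad A_n:=\sum_{k=1}^nk\{|e_k|^2+\lambda_k-|\alpha_k|^2\}.$$
We have $|t_k|\le C$ and $\lambda_k\ge|\alpha_k|^2$. Since (1.5) implies $\sum k|\alpha_k|^4<\infty$, it is equivalent to $\sup_nA_n<\infty$. From $|\alpha_k|\le|e_k|+C/k$ and the Cauchy–Schwarz inequality, we get, for $1\le j\le n$,

$$j\sum_{k=j}^n\lambda_k+j\sum_{k=j}^n\frac{|\alpha_k|}k+\frac1j\sum_{k=1}^jk|\alpha_k|\le C(1+A_n).\tag{2.5}$$

For $x,y\in\mathbf T$, let $u_k(x,y):=b_k(x)\overline{b_k(y)}$. Then

$$\alpha_kb_k(x)=e_kb_k(x)+\frac1k\int u_k(x,y)\,d\nu(y).\tag{2.6}$$

LEMMA 2.1. *Let $x\ne y$ and $1\le j\le l\le n$.*

(i) *We have* $\displaystyle\Big|\sum_{k=j}^l\frac{u_k(x,y)}k\Big|\le\frac{C(1+A_n)}{j|x-y|}$.

(ii) *If $R\ge1$ and $|b_k(x)-b_k(y)|\le Rk|x-y|$ for all $k\le n$, then*
$$\Big|\sum_{k=j}^l\frac{u_k(x,y)-1_{\{k|x-y|\le1\}}}k\Big|\le C(1+A_n+\log R).$$

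*The same bounds, with $A_n=0$ and $R=1$, hold for $(x\bar y)^k$ in place of $u_k(x,y)$.*

PROOF. By (2.2), $(1-x\bar y)u_k=u_k-u_{k+1}+O(|\alpha_k|)$. Dividing by $k$, summing by parts and using (2.5), we get (i). In (ii), the terms with $k|x-y|>1$ are covered by (i). The others contribute at most
$$\sum_{k\le1/|x-y|}k^{-1}\min(2,Rk|x-y|)\le3+2\log R .$$
The proof for $(x\bar y)^k$ is the same, without the error terms. □

The next lemma is the main estimate. It is important that the exponent is linear in $A_n$.

LEMMA 2.2. *For $l\le n$ and $z\in\overline{\mathbf D}$, we have $|b_l'(z)|\le l\,e^{C(1+A_n)}$.*

PROOF. By the maximum principle, it suffices to consider $x\in\mathbf T$. There $|b_k'|$ is the derivative of the argument of $b_k$, so (1.4) yields
$$|b_{k+1}'|=1+|b_k'|\,\frac{1-|\alpha_k|^2}{|1-\alpha_kb_k|^2},\qquad|b_1'|=1 .$$
By (2.1) and (2.5),
$$|b_l'(x)|\le U_l(x):=e^{C(1+A_n)}\sum_{j=1}^l\exp\Big\{2\operatorname{Re}\sum_{k=j}^{l-1}\alpha_kb_k(x)\Big\}.$$
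Since $\sum_{j\le l}(l/j)^{1-2\varepsilon}\le l/(2\varepsilon)$, it is enough to prove

$$\operatorname{Re}\sum_{k=j}^{l-1}\alpha_kb_k(x)\le(\tfrac12-\varepsilon)\log(l/j)+C(1+A_n),\qquad j\le l\le n.\tag{2.7}$$

We insert (2.6) and use $|e_k|\le\varepsilon/k+k|e_k|^2/(4\varepsilon)$. We treat the integral over $|y-x|>r_0$ by Lemma 2.1(i), and the $\nu'$-integral over $|y-x|\le r_0$ by (2.4). The left-hand side of (2.7) is then at most

$$2\varepsilon\log(l/j)+C(1+A_n)+\operatorname{Re}\Big\{d_\zeta\sum_{k=j}^{l-1}\frac{u_k(x,\zeta)}k\Big\}.\tag{2.8}$$

Here $\zeta$ is the point of $Z$ within distance $r_0$ of $x$, and the last term is absent if there is none. This proves (2.7) if there is no such point, or if $x=\zeta$. In particular, for some $R=e^{C(1+A_n)}$,
$$U_l(\zeta)\le Rl\quad\text{and}\quad\sum_{k\le l}k|\alpha_k|\le Rl\qquad(\zeta\in Z,\ l\le n).$$

Now let $0<|x-\zeta|\le r_0$. Let $I$ be the shorter arc joining $x$ and $\zeta$, let $\theta$ be its length, and put $\omega_k:=\sup_{y\in I}|b_k(y)-b_k(\zeta)|$. Comparing $U_l(y)$ with $U_l(\zeta)$ and integrating over $I$, we find
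$$\omega_l\le Rl\theta\exp\Big\{2\sum_{k<l}|\alpha_k|\omega_k\Big\}.$$
By induction, $\omega_l\le3Rl\theta$ as long as $6R^2l\theta\le1$. For larger $l$, we have $\omega_l\le2\le12R^2l\theta$. Hence Lemma 2.1(ii) applies to the pair $(x,\zeta)$, with $20R^2$ in place of $R$. It bounds the last term of (2.8) by $(\frac12-3\varepsilon)\log(l/j)+C(1+A_n)$. This proves (2.7). □

2.2. *A minimum problem for predictor polynomials.* We put
$$g(z):=\int\log\frac1{1-\bar\zeta z}\,d\nu(\zeta)=\sum_{k=1}^\infty\frac{\hat\nu(k)}kz^k,\qquad H_n:=\sum_{k=1}^n\frac{|\hat\nu(k)|^2}k .$$
If $f$ is holomorphic near $\overline{\mathbf D}$ and $f(0)=0$, then $\langle f,g\rangle=\int f\,d\bar\nu$. The quantity $\|\log p+g\|^2$ is in general infinite, and we replace it by

$$S_n(p):=\|\log p\|^2+2\operatorname{Re}\int\log p\,d\bar\nu+H_n,\qquad p\in\mathcal P_n .\tag{2.9}$$

For a given process, we write $S_n$ for $S_n(\Phi_n)$. We also put
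$$\eta_M=\eta_M(\nu):=\frac1M+\iint_{x\ne y}\min\Big(1,\frac1{M|x-y|}\Big)\,d|\nu|(x)\,d|\nu|(y).$$
By dominated convergence, $\eta_M\downarrow0$ as $M\to\infty$.

PROPOSITION 2.3. (i) *For $1\le M\le n$,*

$$|S_n-S_M-(A_n-A_M)|\le C\eta_M(1+A_n).\tag{2.10}$$

(ii) *Choose $M_0$ so that $C\eta_{M_0}\le2\varepsilon$ in* (2.10). *Then $S_n\ge2\varepsilon A_n-C'$ for all $n$. Here and below, $C'$ depends only on $M_0$ and on the quantities on which $C$ depends.*

(iii) *The limit $S(\mu):=\lim_nS_n$ exists in $(-\infty,\infty]$. It is finite if and only if* (1.5) *holds.*

PROOF. By (F1), (F5) and (2.1),
$$\begin{aligned}S_k-S_{k-1}&=k\lambda_k-2\operatorname{Re}(\alpha_k\bar t_k)+|\hat\nu(k)|^2/k+O(\lambda_k)\\&=A_k-A_{k-1}-\{|t_k|^2-|\hat\nu(k)|^2\}/k+O(\lambda_k).\end{aligned}$$
By (2.5), the error terms with $M<k\le n$ add up to at most $C(1+A_n)/M$. Moreover,
$$\sum_{k=M+1}^n\frac{|t_k|^2-|\hat\nu(k)|^2}k=\iint\sum_{k=M+1}^n\frac{u_k(x,y)-(x\bar y)^k}k\,d\nu(y)\,d\bar\nu(x).$$
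The integrand vanishes for $x=y$. For $x\neq y$, Lemmas 2.1 and 2.2 bound it by $C(1+A_n)\min(1,1/(M|x-y|))$. This proves (i).

For (ii), write $\Phi_M(z)=\prod_{i=1}^M(1-z_iz)$ with $|z_i|<1$, and put $\Lambda:=-\sum_i\log(1-|z_i|^2)$. Then
$$\|\log\Phi_M\|^2=-\sum_{i,j}\log|1-z_i\bar z_j|\ge\Lambda-M^2\log2 .$$
By (2.4), the positive part of $\operatorname{Re}\nu$ has mass at most $\frac12-2\varepsilon$ within distance $r_0$ of any point. The function $y\mapsto\log(1-z_iy)$ is bounded by $C$ outside one such neighborhood. Its imaginary part is bounded everywhere, and $(1-|z_i|^2)/2\le|1-z_iy|\le2$. Hence
$$2\operatorname{Re}\int\log\Phi_M\,d\bar\nu\ge-(1-4\varepsilon)\Lambda-CM .$$
Also $A_M\le\|\log\Phi_M\|^2+CM$ by (F5). Together these give $S_M\ge4\varepsilon A_M-CM^2$, which proves (ii) for $n\le M_0$. For $n>M_0$, we combine this bound with (2.10), taking $M=M_0$.

If $A_n\to\infty$, then $S_n\to\infty$ by (ii). Otherwise $\{S_n\}$ is a Cauchy sequence by (i). □

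By Proposition 2.3(ii) and (2.5), a bound on $S_n(p)$ keeps the corresponding $\alpha_1,\dots,\alpha_n$ in a compact subset of $\mathbf D$ that does not depend on $n$. In particular,
$$\kappa_n=\kappa_n(\nu):=\min_{p\in\mathcal P_n}S_n(p)$$
exists.

LEMMA 2.4. (i) *The sequence $\kappa_n$ has a finite limit $\kappa=\kappa(\nu)$, and $|\kappa_M-\kappa|\le C'\eta_M$ for $M>2|\nu|(\mathbf T)$.*

(ii) *Let $n_i\to\infty$, and let $p_i\in\mathcal P_{n_i}$ satisfy $\sup_iS_{n_i}(p_i)<\infty$. Then the normalized measures $|p_i|^{-2}dm$ have a subsequence that converges weakly to a measure $\mu$ of infinite support. Along any such subsequence,*
$$S(\mu)\le\liminf S_{n_i}(p_i),$$
*and $\log p_i\to-L$ locally uniformly in $\mathbf D$, where $L$ is the function associated with $\mu$ in* (F4).

PROOF. Let $M>2|\nu|(\mathbf T)$. Any $\alpha_1,\dots,\alpha_M$ can be continued recursively by $\alpha_k:=t_k/k$, and then $A_n-A_M\le C/M^2$ for all $n\ge M$. If we take the least such $M$ and start from zeros, (2.10) shows that $\kappa_n\le C$ for all $n$. Hence every minimizer in $\mathcal P_n$ has $A_n\le C'$.

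Applied to a minimizer in $\mathcal P_n$, (2.10) gives $\kappa_n\ge\kappa_M-C'\eta_M$. Applied to the continuation of a minimizer in $\mathcal P_M$, it gives $\kappa_n\le\kappa_M+C'\eta_M$. This proves (i).

In (ii), the numbers $A_{n_i}$ belonging to $p_i$ are bounded, say by $A$. The subsequence exists by (2.5) and (F2). Since $S_M$ is continuous in $\alpha_1,\dots,\alpha_M$, (2.10) shows that the limit process satisfies
$$S_M\le\liminf S_{n_i}(p_i)+C\eta_M(1+A).$$
We let $M\to\infty$. Finally, write $\log p_i=\sum_k\log(1-\alpha_kb_k)$, with the PACF belonging to $p_i$. Each term converges as $i\to\infty$. By (2.3) and (2.5), the terms with $k>M$ contribute $O(M^{-1/2})$, uniformly in $i$ and on compact subsets of $\mathbf D$. The last assertion follows. □

2.3. *Proof of the sum rule.* From now on, constants may depend on the process. We first exclude a singular part of $\mu$.

LEMMA 2.5. *For some $s>1$, the function $e^g$ belongs to the Hardy class $H^{2s}$. If* (1.5) *holds, then the process is PND.*

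PROOF. Fix $x_0\in\mathbf T$. For $x\in\mathbf T$ with $|x-x_0|\le r_0/2$ and for $r<1$,
$$\operatorname{Re}g(rx)\le C+\int_{|y-x_0|\le r_0}\log\frac2{|1-r\bar yx|}\,d(\operatorname{Re}\nu)^+(y).$$
The measure on the right has mass at most $\frac12-2\varepsilon$. By Jensen's inequality, $|e^{g(rx)}|^{2s}$ is bounded by a constant times an average over $y$ of $|1-r\bar yx|^{-s(1-4\varepsilon)}$. This gives the first assertion whenever $s(1-4\varepsilon)<1$.

Assume (1.5). Then $\log w$ is integrable by (F4). Put $r:=1-1/n$ and $f_n(z):=\log\Phi_n(z)+g(rz)$. Expanding the square, we obtain
$$\|f_n\|^2=S_n+2\operatorname{Re}\int\{\log\Phi_n(rx)-\log\Phi_n(x)\}\,d\bar\nu(x)+\sum_{k=1}^\infty\frac{|\hat\nu(k)|^2}k\big(r^{2k}-1_{\{k\le n\}}\big).$$
The first and last terms are bounded. By (F1), Lemma 2.2 and (2.5), the integrand is $O(n^{-1}\sum_{k\le n}k|\alpha_k|)=O(1)$, uniformly in $x$. So $\|f_n\|$ is bounded. By the Lebedev–Milin and Hölder inequalities, $|\Phi_n|^{-2}=|e^{g(r\,\cdot)}|^2|e^{-f_n}|^2$ is bounded in $L^{s'}(m)$ for $1<s'<s$. By (F3), $\mu$ is absolutely continuous. □

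We can now prove the main theorem.

THEOREM 2.6. *Let $\nu$ satisfy* (A). *For every stationary process,*

$$\lim_{n\to\infty}\Big\{\sum_{k=1}^nk\lambda_k+2\operatorname{Re}\int\log\Phi_n\,d\bar\nu+\sum_{k=1}^n\frac{|\hat\nu(k)|^2}k\Big\}=\kappa(\nu)+\sum_{k=1}^\infty k\Big|L_k-\frac{\hat\nu(k)}k\Big|^2,\tag{2.11}$$

*where the right-hand side is read as $\infty$ if the process is not PND. In particular,* (1.3) *and* (1.5) *are equivalent.*

PROOF. The left-hand side is $S(\mu)$, and the last sum is $\|L-g\|^2$. For $p\in\mathcal P_n$ and $q\in\mathcal P_N$, the definition (2.9) gives

$$S_{n+N}(pq)=S_n(p)+\|\log q\|^2+2\operatorname{Re}\langle\log p+g,\log q\rangle+H_{n+N}-H_n .\tag{2.12}$$

For fixed $N$, we have $H_{n+N}-H_n\to0$. The coefficients of $\log q$ decay exponentially, so $f\mapsto\langle f,\log q\rangle$ is continuous under locally uniform convergence in $\mathbf D$. Also, every polynomial $f$ with $f(0)=0$ is a uniform limit on $|z|\le2$ of functions $\log q$, as we see by taking for $q$ the Taylor sections of $e^f$.

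*Lower bound.* Suppose that $S(\mu)<\infty$. By Proposition 2.3(iii) and Lemma 2.5, the process is PND. We take $p=\Phi_n$ in (2.12), whose left-hand side is at least $\kappa_{n+N}$. Letting $n\to\infty$, we get
$$S(\mu)\ge\kappa+2\operatorname{Re}\langle L-g,\log q\rangle-\|\log q\|^2 .$$
We may replace $\log q$ by any Taylor section of $L-g$. Hence

$$S(\mu)\ge\kappa+\|L-g\|^2 .\tag{2.13}$$

*Upper bound.* Let $p_n$ be a minimizer of $S_n$. By Lemma 2.4, along a subsequence, the normalized measures $|p_n|^{-2}dm$ converge to a measure $\mu_0$ with $S(\mu_0)\le\kappa$. By the lower bound, $\mu_0$ is absolutely continuous and its function $L$ equals $g$. Thus $\mu_0$ is a multiple of $|e^g|^2dm$, and $\log p_n\to-g$ locally uniformly along the subsequence.

Fix $q\in\mathcal P_N$. Along the same subsequence, the normalized measures $|p_nq|^{-2}dm$ converge to a multiple of $|e^g/q|^2dm$. Since $S$ does not depend on normalization, Lemma 2.4(ii) and (2.12) give

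$$S(|e^g/q|^2dm)\le\kappa+\|\log q\|^2 .\tag{2.14}$$

Now let $\mu$ satisfy (1.3). Choose $q_i$ with $\|\log q_i+L-g\|\to0$. By Lemma 2.5 and the Lebedev–Milin inequality, the functions $e^g/q_i$ are bounded in $L^{2s'}(m)$ for some $s'>1$. They converge to $e^L$ in measure, and hence in $L^2(m)$. So $\mu_i:=|e^g/q_i|^2dm$ tends to $\mu/\sigma^2$.

Choose $n_i\to\infty$ so that the predictor polynomial $\tilde p_i$ of order $n_i$ of $\mu_i$ satisfies $S_{n_i}(\tilde p_i)\le S(\mu_i)+1/i$. By (F2) and (F3), the normalized measures $|\tilde p_i|^{-2}dm$ converge to the normalization of $\mu$. Lemma 2.4(ii) and (2.14) now give $S(\mu)\le\kappa+\|L-g\|^2$.

This proves (2.11). The equivalence follows from Proposition 2.3(iii). □

For a single singularity, the minimum problem can be solved term by term.

COROLLARY 2.7. *Let $\operatorname{Re}d<1/2$, and put*
$$J_k(a):=-k\log(1-|a|^2)+2\operatorname{Re}\{\bar d\log(1-a)\},\qquad a\in\mathbf D .$$
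*For every stationary process, with the convention of Theorem* 2.6,

$$\sum_{k=1}^\infty k\Big|L_k-\frac dk\Big|^2=\sum_{k=1}^\infty\Big\{J_k\big(\alpha_kb_k(1)\big)-J_k\Big(\frac d{k-\bar d}\Big)\Big\},\tag{2.15}$$

*and all the terms are nonnegative. If $d$ and the process are real, then* (1.6) *holds, and $\sum n(\alpha_n-d/n)^2<\infty$ if and only if the process is PND with $w=|1-z|^{-2d}e^V$ and $V\in H^{1/2}$.*

PROOF. For $\nu=d\delta_1$, we have $S_n=\sum_{k\le n}\{J_k(a_k)+|d|^2/k\}$ with $a_k:=\alpha_kb_k(1)$. As $b_k(1)$ is unimodular and depends only on $\alpha_1,\dots,\alpha_{k-1}$, the $a_k$ range freely over $\mathbf D$.

Since $k>2\operatorname{Re}d$, the function $J_k$ tends to $\infty$ at the boundary of $\mathbf D$. With $s:=a/(1-a)$, the equation for its critical points is $s/(1+2\operatorname{Re}s)=d/k$. The only solution is $s=d/(k-2\operatorname{Re}d)$, that is, $a=d/(k-\bar d)$. This point is therefore the minimum, and $S_n-\kappa_n$ is the $n$th partial sum of the right-hand side of (2.15). So (2.15) follows from Theorem 2.6. For a real process, $b_k(1)=1$, which gives the remaining assertions. □

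REMARK 1. Assumption (A) cannot be relaxed. We recall from Section 2.7 in [20] that

$$\mu(\{x\})=\Big(\sum_{n=0}^\infty|\Phi_n(x)|^2/\sigma_n^2\Big)^{-1},\qquad x\in\mathbf T.\tag{2.16}$$

Let $d\ge1/2$, and take a real PACF with $\alpha_n=d/n+1/(n\log n)$ for large $n$. Then (1.5) holds with $\nu=d\delta_1$. But $\Phi_n(1)=O(n^{-d}/\log n)$, so $\mu$ has an atom and the process is not PND.

**3. Finite predictors and covariance determinants.** In this section we assume (A) and the equivalent conditions (1.3) and (1.5). Then $A_n$ is bounded, so (2.5) and Lemmas 2.1 and 2.2 hold with constants independent of $n$.

The first theorem shows that only the atoms of $\nu$ contribute at order $1/n$.

THEOREM 3.1. *Assume* (A) *and* (1.3). *Then* (1.7) *holds for every $j\in\mathbf N$, and*
$$\lim_{n\to\infty}n(\sigma_n^2-\sigma^2)=\sigma^2\sum_\zeta|d_\zeta|^2 .$$

PROOF. We claim that, for each $i\ge0$,

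$$\lim_{n\to\infty}n\sum_{k>n}\alpha_k\bar\alpha_{k-i}=\sum_\zeta|d_\zeta|^2\bar\zeta^{\,i}.\tag{3.1}$$

Since $\sum_{k>n}|e_k|^2=o(1/n)$, we may replace $\alpha_k\bar\alpha_{k-i}$ by $t_k\bar t_{k-i}/k^2$. By (2.2),
$$t_k\bar t_{k-i}=\iint\bar x^{\,i}u_k(x,y)\,d\nu(y)\,d\bar\nu(x)+o(1).$$
The sum $n\sum_{k>n}u_k(x,y)/k^2$ is bounded by $1$. It tends to $1$ if $x=y$. If $x\neq y$, it tends to $0$, by Lemma 2.1(i) and summation by parts. Dominated convergence gives (3.1). The case $i=0$ proves the assertion on $\sigma_n^2$, because $\log(\sigma_n^2/\sigma^2)=\sum_{k>n}\lambda_k$.

Put $Q_k:=b_k\Phi_{k-1}$. By (F1) and (1.4), $\Phi_k-\Phi_{k-1}=-\alpha_kQ_k$ and $Q_{k+1}=z(Q_k-\bar\alpha_k\Phi_{k-1})$. Since $Q_k(0)=0$, it follows that, for $k>j$,
$$\Phi_k-\Phi_{k-1}\equiv\sum_{i=1}^j\alpha_k\bar\alpha_{k-i}\,z^i\,\Phi_{k-i-1}\pmod{z^{j+1}}.$$
We take the coefficient of $z^j$ and sum over $k>n$. With $\phi_{k,0}:=-1$, this gives, for large $n$,
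$$\phi_{n,j}-\phi_j=-\sum_{i=1}^j\sum_{k>n}\alpha_k\bar\alpha_{k-i}\,\phi_{k-i-1,\,j-i}.$$
Now $\phi_{k,u}\to\phi_u$ and $\sum_{k>n}|\alpha_k\alpha_{k-i}|=O(1/n)$. Thus (1.7) follows from (3.1). □

For $\nu=d\delta_1$ with $d$ real and $\sum_u\phi_u=1$, formula (1.7) reduces to (1.2). We next describe the predictor polynomial at every frequency, including the singular ones.

THEOREM 3.2. *Assume* (A) *and* (1.3). *Then*
$$Y_n(x):=\log\Phi_n(x)+\sum_{k=1}^nL_kx^k$$
*is bounded uniformly in $n$ and $x\in\mathbf T$. For every $x$, it converges to $c(d_x)$, where*
$$c(d):=\sum_{k=1}^\infty\Big\{\frac dk+\log\Big(1-\frac d{k-\bar d}\Big)\Big\},\qquad e^{c(d)}=\frac{e^{\gamma_Ed}\,\Gamma(1-\bar d)}{\Gamma(1-2\operatorname{Re}d)}.$$

PROOF. Put $r:=1-1/n$ and $d:=d_x$. We write $Y_n=T_n+T_n'$, where
$$T_n:=\log\Phi_n(x)+L(rx),\qquad T_n':=\sum_{k=1}^\infty\big(1_{\{k\le n\}}-r^k\big)L_kx^k .$$

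The sums $\sum_k|1_{\{k\le n\}}-r^k|/k$ are bounded, and each of their terms tends to $0$. By (1.3) and the Cauchy–Schwarz inequality, the contribution of $L_k-\hat\nu(k)/k$ to $T_n'$ tends to $0$ uniformly in $x$. The rest of $T'_n$ is
$$\int\sum_{k=1}^\infty\big(1_{\{k\le n\}}-r^k\big)\frac{(x\bar y)^k}k\,d\nu(y).$$
Its integrand is bounded and tends to $\gamma_E1_{\{x=y\}}$. So $T_n'$ is uniformly bounded and tends to $\gamma_Ed$.

Put $a_k:=\alpha_kb_k(x)$ and $v_k:=b_k(rx)/b_k(x)$. By (F1) and (F4),

$$T_n=\sum_{k=1}^\infty\big\{1_{\{k\le n\}}\log(1-a_k)-\log(1-a_kv_k)\big\}.\tag{3.2}$$

Lemma 2.2 gives $|1-v_k|\le Ck/n$. Let $K\ge1$. By (2.5), the terms with $k\le n/K$ contribute $O(1/K)$ to (3.2). By (2.3) and (2.5), those with $k>Kn$ contribute $O(K^{-1/2})$. These bounds are uniform in $n$ and $x$, and $K=1$ shows that $T_n$ is bounded.

It remains to treat the terms with $k$ comparable to $n$. From (1.4),
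$$v_{k+1}=r\,\frac{(v_k-\bar a_k)(1-a_k)}{(1-a_kv_k)(1-\bar a_k)}=v_k-\frac{v_k}n-(1-v_k)(\bar a_k+a_kv_k)+O\Big(|a_k|^2+\frac{|a_k|}n\Big).$$
For $0<s<t$, (2.6), (1.5), Lemma 2.1(i) and dominated convergence give
$$\sum_{ns<k\le nt}a_k\to d\log\frac ts,\qquad\limsup_{n\to\infty}\sum_{ns<k\le nt}|a_k|\le C\log\frac ts .$$
Hence the functions $t\mapsto v_{\lceil nt\rceil}$ are asymptotically equicontinuous on compact subsets of $(0,\infty)$. Every subsequential limit $v$ satisfies
$$v'=-v-\frac{(1-v)(\bar d+dv)}t,\qquad|1-v(t)|\le Ct .$$

This problem has at most one solution, whatever the constant $C$. Indeed, the difference $\Delta$ of two solutions satisfies a linear equation of the form $\Delta'=\{2\operatorname{Re}d/t+O(1)\}\Delta$ as $t\downarrow0$. If $\Delta\not\equiv0$, then $|\Delta(t)|$ is of exact order $t^{2\operatorname{Re}d}$ near $0$. This contradicts $\Delta(t)=O(t)$, since $2\operatorname{Re}d<1$.

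Consequently, the terms of (3.2) with $n/K<k\le Kn$ have a sum converging to
$$d\int_{1/K}^K\{v(t)-1_{\{t\le1\}}\}\,\frac{dt}t .$$
Letting $K\to\infty$, we see that $\lim_nY_n(x)$ exists and depends only on $d$.

To evaluate the limit, take $\nu=d\delta_1$, $x=1$ and the process with $\alpha_kb_k(1)=d/(k-\bar d)$ for all $k$. By (2.15), this process is PND and has $L_k=d/k$. Thus $Y_n(1)$ is the $n$th partial sum of the series defining $c(d)$. The formula for $e^{c(d)}$ follows from Euler's product for $\Gamma$. □

We recall the Fisher–Hartwig theorem for pure positive symbols ([1, 21]; see Theorem 1.1 in [7]). If $\nu$ has finite support and satisfies (A), and $w=\prod_\zeta|(1-\bar\zeta z)^{-d_\zeta}|^2$, then

$$D_n\sim n^{\sum|d_\zeta|^2}\prod_{\zeta\ne\xi}(1-\bar\zeta\xi)^{-d_\zeta\bar d_\xi}\prod_\zeta\frac{|G(1-d_\zeta)|^2}{G(1-2\operatorname{Re}d_\zeta)} .\tag{3.3}$$

For this density, $\sigma^2=1$ and $L_k=\hat\nu(k)/k$. Expanding $\sum_{k\le n}k|L_k|^2$, we see that (3.3) is the same as (1.8). The next theorem extends it to our whole class.

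THEOREM 3.3. *Assume* (A) *and* (1.3). *Then* (1.8) *holds.*

PROOF. Since $D_n=\prod_{k<n}\sigma_k^2$, (F1) and (F5) give $\log D_n=n\log\sigma_n^2+\|\log\Phi_n\|^2$. Let $L^{(n)}$ be the $n$th Taylor section of $L$. By Theorem 2.6,
$$S_n=\kappa+\|L^{(n)}\|^2-2\operatorname{Re}\int L^{(n)}d\bar\nu+H_n+o(1).$$
Comparing this with (2.9), we get
$$\|\log\Phi_n\|^2=\|L^{(n)}\|^2+\kappa-2\operatorname{Re}\int Y_n\,d\bar\nu+o(1).$$
As $c(0)=0$, Theorems 3.1 and 3.2 yield

$$\lim_{n\to\infty}\big\{\log D_n-n\log\sigma^2-\|L^{(n)}\|^2\big\}=\kappa(\nu)+\sum_\zeta\big\{|d_\zeta|^2-2\operatorname{Re}\big(\bar d_\zeta c(d_\zeta)\big)\big\},\tag{3.4}$$

and the last sum converges absolutely.

For a finite set $J\supset Z$, let $\nu_J$ be the restriction of $\nu$ to $J$. By (3.3), the right-hand side of (3.4) for $\nu_J$ equals the constant in (1.8) for $\nu_J$. So it remains to show that $\kappa(\nu_J)\to\kappa(\nu)$ as $J$ exhausts the atoms of $\nu$.

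Let $F_N$ be the Fejér kernel, and put $\nu_{J,N}:=\nu-F_N*(\nu-\nu_J)$. Only finitely many Fourier coefficients of $\nu$ have been changed. Subtracting the two versions of (2.11) for a process satisfying (1.3), and using (F4), we find that $\kappa(\nu_{J,N})=\kappa(\nu)$.

By our choice of $r_0$, all the measures $\nu_J$ and $\nu_{J,N}$ satisfy (2.4) with the same $\varepsilon$, $r_0$ and $Z$. Their total variations are at most $2|\nu|(\mathbf T)$. Moreover, $\eta_M(\nu_J)\le\eta_M(\nu)$ and
$$\eta_M(\nu_{J,N})\le\eta_M(\nu)+3|\nu|(\mathbf T)\,s_M(J),\qquad s_M(J):=\sup_x\int\min\Big(1,\frac1{M|x-y|}\Big)d|\nu-\nu_J|(y).$$
The quantity $s_M(J)$ decreases in both $M$ and $J$, and tends to $\max_{\zeta\notin J}|d_\zeta|$ as $M\to\infty$. Hence a single $M_0$ in Proposition 2.3 serves for all large $J$ and all $N$, and the constants $C'$ are uniform. By Lemma 2.4(i), for large $M$,
$$|\kappa(\nu)-\kappa(\nu_J)|\le|\kappa_M(\nu_{J,N})-\kappa_M(\nu_J)|+C'\{\eta_M(\nu)+s_M(J)\}.$$

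As $N\to\infty$, $\nu_{J,N}\to\nu_J$ weakly. The functionals $S_M$ then converge uniformly on a compact subset of $\mathcal P_M$ that contains all the minimizers, so the first term on the right tends to $0$. Letting $M\to\infty$, we obtain
$$|\kappa(\nu)-\kappa(\nu_J)|\le C'\max_{\zeta\notin J}|d_\zeta| ,$$
which completes the proof. □

REMARK 2. Comparing (3.4) with (1.8) gives the constant $\kappa(\nu)$ in Theorem 2.6 explicitly, as a sum over the atoms of $\nu$. In particular, $\kappa(\nu)=0$ if $\nu$ has no atoms.

REMARK 3. Let $\nu$ have finite support. Under (A) and (1.3), formula (1.8) shows that $D_n/(\sigma^{2n}n^{\sum|d_\zeta|^2})$ has a positive finite limit if and only if $\operatorname{Re}\sum_\zeta\bar d_\zeta\sum_{k=1}^n\hat V(k)\zeta^k$ converges as $n\to\infty$.

**4. An inverse theorem for seasonal long memory.** In (1.5), the phases $b_n(\zeta)$ are computed from the PACF by recursion. For finitely many poles and zeros, they can be removed from the statement. We write $\mathcal E$ for the class of sequences $\{x_n\}$ with $\sum n|x_n|^2<\infty$, and $x_n\equiv y_n$ if $\{x_n-y_n\}\in\mathcal E$.

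THEOREM 4.1. *Let $\zeta_1,\dots,\zeta_N\in\mathbf T$ be distinct, and let $r_1,\dots,r_N$ be positive numbers different from $1/2$. For a PND process, the following conditions are equivalent:*

(i) *there are real sequences $\theta_j(n)$ with $\theta_j(n+1)\equiv\theta_j(n)$ such that*
$$\alpha_n\equiv\frac1n\sum_{j=1}^Nr_je^{i\theta_j(n)}\bar\zeta_j^{\,n};$$

(ii) *$w(z)=e^{V(z)}\prod_{j=1}^N|z-\zeta_j|^{-2d_j}$ with $V\in H^{1/2}$, $d_j\in\{r_j,-r_j\}$ and $d_j<1/2$.*

*If all $r_j<1/2$, then every stationary process satisfying* (i) *is PND.*

PROOF. We start with an observation. Let $\omega\in\mathbf T\setminus\{1\}$, and let $\{v_k\}$ be a bounded sequence such that $v_{k+1}-\omega v_k$ is square summable. Then $h_k:=v_k/\{(\omega-1)k\}$ satisfies

$$v_k/k\equiv h_{k+1}-h_k,\qquad h_k=O(1/k).\tag{4.1}$$

Assume (i). Then $\{\alpha_k\}$ is square summable and $|\alpha_k|^2\equiv0$. Fix $j$. By (2.2), we can write $e^{i\theta_j(k)}\bar\zeta_j^{\,k}b_k(\zeta_j)=e^{i\psi_k}$ with
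$$\psi_{k+1}-\psi_k\equiv2\operatorname{Im}\{\alpha_kb_k(\zeta_j)\}.$$
For $l\ne j$, we apply (4.1) to $v_k=r_le^{i\theta_l(k)}\bar\zeta_l^{\,k}b_k(\zeta_j)$, with $\omega=\bar\zeta_l\zeta_j$. Adding the results, we get

$$\alpha_kb_k(\zeta_j)\equiv r_je^{i\psi_k}/k+h_{k+1}-h_k,\qquad h_k=O(1/k).\tag{4.2}$$

Hence $\chi_k:=\psi_k-2\operatorname{Im}h_k$ satisfies
$$\chi_{k+1}-\chi_k=\frac{2r_j}k\sin\chi_k+\xi_k,\qquad\{\xi_k\}\in\mathcal E .$$
By Taylor's formula,

$$\cos\chi_{k+1}-\cos\chi_k=-\frac{2r_j}k\sin^2\chi_k-\xi_k\sin\chi_k+O(k^{-2}+\xi_k^2).\tag{4.3}$$

We have $|\xi_k\sin\chi_k|\le r_jk^{-1}\sin^2\chi_k+k\xi_k^2/(4r_j)$. Summing (4.3), we therefore find $\sum k^{-1}\sin^2\chi_k<\infty$. The right-hand side of (4.3) is then absolutely summable, so $\cos\chi_k$ has a limit $s_j$, which must be $1$ or $-1$. It follows that $\sum k^{-1}|e^{i\psi_k}-s_j|^2<\infty$. With $d_j:=s_jr_j$, this means
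$$r_je^{i\theta_j(k)}\bar\zeta_j^{\,k}/k\equiv d_j\overline{b_k(\zeta_j)}/k .$$
Thus (1.5) holds for $\nu=\sum_jd_j\delta_{\zeta_j}$.

If all $r_j<1/2$, then (A) is clear. In general, (F1), (2.1) and (4.2) give $\log|\Phi_n(\zeta_j)|=-(d_j+o(1))\log n$. If $d_j>1/2$, then $\mu$ has an atom at $\zeta_j$ by (2.16), which is impossible for a PND process. So (A) holds in either case. Theorem 2.6 now gives (ii), as well as the last assertion.

Conversely, assume (ii). By Theorem 2.6, $\alpha_k\equiv k^{-1}\sum_ld_l\overline{b_k(\zeta_l)}$. Fix $j$. By (2.2), we can write $d_j\overline{b_k(\zeta_j)}=r_je^{i\psi_k}\bar\zeta_j^{\,k}$ with
$$\psi_{k+1}-\psi_k\equiv-2\operatorname{Im}\{\alpha_kb_k(\zeta_j)\}\equiv-\frac2k\operatorname{Im}\sum_{l\ne j}d_l\,u_k(\zeta_j,\zeta_l),$$
where the term $l=j$ drops out because $d_j$ is real. By (4.1), there is a real sequence $\theta_j(k)=\psi_k+O(1/k)$ with $\theta_j(k+1)\equiv\theta_j(k)$. Replacing $\psi_k$ by $\theta_j(k)$ changes the expression for $\alpha_k$ by $O(k^{-2})$. This gives (i). □

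REMARK 4. The representation in [15] rests on *complete nondeterminism*, which means that the closed linear spans of the past and the future have trivial intersection. For a real PND process satisfying Theorem 4.1(i), with all $r_j\neq1/2$, this property holds if and only if all $r_j<1/2$.

Indeed, if all $r_j<1/2$, then $1/w$ is integrable by (ii), and Theorems 2.2 and 2.3 in [15] apply. If some $r_j>1/2$, then $d_j=-r_j$, so $w/|z-\zeta_j|^2$ is integrable. The function $(1-\bar\zeta_jz)^{-1}$ is then the limit in $L^2(\mu)$ of $(1-\rho\bar\zeta_jz)^{-1}$, both as $\rho\uparrow1$ and as $\rho\downarrow1$. It therefore lies in the closed spans of both $\{z^k:k\ge0\}$ and $\{z^k:k<0\}$.

## REFERENCES

[1] Basor, E. (1978). Asymptotic formulas for Toeplitz determinants. *Trans. Amer. Math. Soc.* **239** 33–65.

[2] Bingham, N. H., Inoue, A. and Kasahara, Y. (2012). An explicit representation of Verblunsky coefficients. *Statist. Probab. Lett.* **82** 403–410.

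[3] Bourgade, P., Nikeghbali, A. and Rouault, A. (2009). Circular Jacobi ensembles and deformed Verblunsky coefficients. *Int. Math. Res. Not.* **2009** 4357–4394.

[4] Bradinoff, N. and Duits, M. (2026). On Toeplitz determinants and CUE linear statistics with slow Fourier decay. arXiv:2608.13182.

[5] Chhaibi, R. and Najnudel, J. (2019). On the circle, $GMC^\gamma=\varprojlim C\beta E_n$ for $\gamma=\sqrt{2/\beta}$ ($\gamma\le1$). arXiv:1904.00578.

[6] Chigansky, P. and Kleptsyna, M. (2025). Asymptotic analysis of the finite predictor for fractional Gaussian noise. arXiv:2504.01562.

[7] Deift, P., Its, A. and Krasovsky, I. (2011). Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher–Hartwig singularities. *Ann. of Math.* **174** 1243–1299.

[8] Duren, P. L. (1983). *Univalent Functions*. Springer, New York.

[9] Gamboa, F., Nagel, J. and Rouault, A. (2017). Sum rules and large deviations for spectral measures on the unit circle. *Random Matrices Theory Appl.* **6** 1750005.

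[10] Golinskii, B. L. and Ibragimov, I. A. (1971). On Szegő's limit theorem. *Math. USSR Izv.* **5** 421–444.

[11] Hosking, J. R. M. (1981). Fractional differencing. *Biometrika* **68** 165–176.

[12] Ibragimov, I. A. (1968). On a theorem of G. Szegő. *Mat. Zametki* **3** 693–702.

[13] Inoue, A. (2000). Asymptotics for the partial autocorrelation function of a stationary process. *J. Anal. Math.* **81** 65–109.

[14] Inoue, A. (2008). AR and MA representation of partial autocorrelation functions, with applications. *Probab. Theory Related Fields* **140** 523–551.

[15] Inoue, A. and Kasahara, Y. (2006). Explicit representation of finite predictor coefficients and its applications. *Ann. Statist.* **34** 973–993.

[16] Killip, R. and Simon, B. (2003). Sum rules for Jacobi matrices and their applications to spectral theory. *Ann. of Math.* **158** 253–321.

[17] Kiselev, A., Last, Y. and Simon, B. (1998). Modified Prüfer and EFGP transforms and the spectral analysis of one-dimensional Schrödinger operators. *Comm. Math. Phys.* **194** 1–45.

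[18] Martínez-Finkelshtein, A., McLaughlin, K. T.-R. and Saff, E. B. (2006). Asymptotics of orthogonal polynomials with respect to an analytic weight with algebraic singularities on the circle. *Int. Math. Res. Not.* **2006** Art. ID 91426.

[19] Simon, B. (2003). The Golinskii–Ibragimov method and a theorem of Damanik and Killip. *Int. Math. Res. Not.* **2003** 1973–1986.

[20] Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle. Part 1: Classical Theory*. Amer. Math. Soc., Providence, RI.

[21] Widom, H. (1973). Toeplitz determinants with singular generating functions. *Amer. J. Math.* **95** 333–383.
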